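# A Storage Threshold for Derivative-Free Least Squares with Many Partially Polynomial Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based derivative-free methods for least squares store one polynomial model for each residual. We prove that on a class of overdetermined, nonzero residual problems this storage cannot be reduced by more than a constant factor without a polynomial increase in the number of evaluations. Each of the $m$ residuals is a polynomial of fixed degree $p$ in $n$ well-conditioned variables, plus a smooth function of $O(\log n)$ further variables. We assume that $m\ge n^2\log n$, that $m$ and the inverse tolerance are polynomial in $n$ with the latter sufficiently large, and that sample points have $O(\log n)$ bits per coordinate. The objective obtained by eliminating the $n$ variables has a bounded derivative of order $r+1$, where $r\ge p$, and its standard iteration bound is $n^p$. Then, up to logarithmic factors, $n^p$ evaluations suffice to find an approximate stationary point when $O(mn^p)$ words can be stored. With a small constant fraction of that storage, every randomized algorithm needs $n^{p+1-p/(r+1)}$ evaluations. For large $r$ this nearly matches the $n^{p+1}$ evaluations of a method that stores $O(n)$ words and uses only the sum of squares.

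**Key words.** Derivative-free optimization, least squares, interpolation models, memory lower bounds, evaluation complexity

**AMS subject classifications.** 90C56, 90C60, 65K05, 68Q17

## 1. Introduction

We study how much memory is needed to take advantage of the structure of the problem

$$\min\ \Phi=\tfrac12\sum_{i=1}^m f_i^2=\tfrac12\|F\|^2, \tag{1.1}$$

when the vector $F$ can be evaluated but its derivatives are unavailable. The DFLS algorithm of Zhang, Conn and Scheinberg [18] keeps a quadratic model of every residual. In their experiments it often needs far fewer evaluations than a method that models $\Phi$ alone. In $n$ variables it also needs $O(mn^2)$ additional storage, which they regard as the price of using the structure [18, Section 5].

Three ways of lowering this price have since been proposed. Linear models of the residuals reduce the storage to $O(mn)$ [6]. Sketching replaces the residuals by a few random combinations of them [5]. Subspace methods model the residuals in a few directions at a time [7]. These developments raise the question of whether a sufficiently clever compression can always retain the savings in evaluations.

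We show that it cannot. We consider residuals

$$F(x,u)=P(x)+g(u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^d, \tag{1.2}$$

where $P$ is an unknown polynomial map of degree at most $p$ and $g$ is an unknown smooth map. Minimizing over $x$, as in variable projection [10], gives a reduced function $\psi(u)$. Let $K$ be the usual iteration bound for a method of order $r$ applied to $\psi$. Suppose that $K\ge n$, $m\ge n^2\log n$ and $d=\Theta(\log n)$, that all parameters are polynomial in $n$, and that words have $O(\log n)$ bits. Under Assumption 2.1, with $d/\log n$ large enough and the tolerance small enough, we prove the following bounds, up to logarithmic factors in the second column.

| Storage in words | Evaluations |
|---|---|
| $Cmn^p$, one model for each residual | at most $n^p+K$ |
| at most $cmn^p$, any randomized algorithm | at least $nK^{r/(r+1)}$ |
| $Cn$, using values of $\Phi$ only | at most $nK$ |

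Thus, for large $r$ and $K=n^p$, nearly the whole benefit of the structure appears within a constant factor of the storage $mn^p$. For $p=1$ this is the storage of a Gauss–Newton model, and for $p=2$ it is that of DFLS. The lower bound allows arbitrary encodings, unlimited computation and exact residual values. The upper bounds come from two simple methods that know the splitting (1.2). We make no claim about the evaluation count of DFLS itself.

The closest earlier results concern nonsmooth convex minimization with a subgradient oracle. Marsden, Sharan, Sidford and Valiant [12] proved that the optimal query complexity requires superlinear memory. Blanchard, Zhang and Jaillet [4] and Chen and Peng [8] raised this to nearly quadratic memory, and Blanchard [3] found a phase transition at quadratic memory for feasibility problems. Sharan, Sidford and Valiant [14] treated regression from a stream of random rows. All these bounds concern memory at most quadratic in the number of variables. The recent lower bounds for Gauss–Newton methods [17] and for convex minimization from function values [11] do not restrict memory. We know of no earlier bound showing that a derivative-free method must use storage proportional to the number of residuals, or more storage than the Jacobian occupies.

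The main new step, in Section 3, shows that with limited storage and few evaluations, the low-order digits of a norm $\|J^\top b\|^2$ are essentially unobservable. Here $J$ is a Jacobian and $b$ is a residual vector not seen before. We then use such norms to mask a hard reduced function. Several ingredients are borrowed. Separating a short query from a long reply comes from asymmetric communication complexity [13], and estimating bias on large sets of inputs comes from [9]. Testing stored information against many tasks at once follows [16]. The reduced function is a smooth random valley in the tradition of [1, 15, 19], and the final comparison is a hybrid argument of the kind used in cryptography.

Section 2 gives the computational model and the two algorithms. Section 3 proves the masking lemma, Section 4 constructs the hard problems, and Section 5 proves the lower bound. Section 6 discusses what remains open.

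**Notation.** Norms are Euclidean, or the induced norms for matrices and derivatives. Logarithms written $\log$ have base 2. The integers $p,r\ge1$ and an exponent $\kappa_0\ge1$ are fixed. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on these three numbers. The recurring symbols are:

- $S$: the number of bits of storage;
- $B$: the precision of the sample points;
- $N=\binom{n+p}{p}$: the number of coefficients in one model;
- $\Omega=[-2,2]^n$: the domain of $x$.

## 2. The Algorithms

We first specify what an algorithm may do.

**Definition 2.1.** *An algorithm with storage $S$ and precision $B$ has a state in $\{0,1\}^S$. At each step it uses the state to choose a sample point in $\Omega\times\mathbb R^d$ whose coordinates are multiples of $2^{-B}$ and have magnitude at most $2^B$. It receives the exact value of $F$ there, and computes a new state from that value and the old state. The rules may be any measurable functions, and may also depend on the step number and on a read-only random seed. The algorithm succeeds within $T$ evaluations if one of its first $T$ sample points satisfies $\|\nabla\Phi\|\le\epsilon$.*

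The problem class has parameters $n,m,d,K$ and $\epsilon\in(0,1)$.

**Assumption 2.1.** *The map $F$ has the form (1.2), with $\deg P\le p$ and $g$ continuously differentiable, and the following hold on $\Omega\times\mathbb R^d$.*

*(I) Both $\|F\|$ and $\|F'\|$ are at most $(1+\|u\|)/\epsilon$.*

*(II) We have $\frac12I\preceq\nabla^2_{xx}\Phi\preceq2I$, and the minimizer $x(u)$ of $\Phi(\cdot,u)$ over $\Omega$ is an interior point.*

*(III) The function $\psi(u)=\Phi(x(u),u)$ is of class $C^{r+1}$, with*

$$\|\nabla^{r+1}\psi\|\le\epsilon,\qquad \psi(0)-\inf\psi\le K\epsilon .$$

Condition (I) only keeps the numbers involved of polynomial size. Condition (III) fixes the unit of length for $u$. In general units, with $\|\nabla^{r+1}\psi\|\le L$, the parameter $K$ bounds the familiar quantity $(\psi(0)-\inf\psi)L^{1/r}\epsilon^{-(r+1)/r}$ of [2]. By (II), $\nabla\Phi(x(u),u)=(0,\nabla\psi(u))$.

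Both of our algorithms apply the regularization method of [2] to $\psi$. Variant F stores full models, and Variant L uses limited storage.

**A reduced regularization algorithm**

**Step 0 (Initialization).** Set $u=0$ and choose a small difference interval $h$. In Variant F, evaluate $F(2^{-p}\alpha,0)$ for all multi-indices $|\alpha|\le p$, and store the coefficients of $P(x)-P(0)$.

**Step 1 (Model construction).** Approximate $\psi(u')$ at each point $u'=u+h\alpha$, $|\alpha|\le r$, as follows.

- *Variant F.* Evaluate $F(0,u')$ and minimize $\frac12\|P(x)-P(0)+F(0,u')\|^2$ over $\Omega$.
- *Variant L.* Apply $O(\log n)$ projected gradient steps to $\Phi(\cdot,u')$, with stepsize $1/2$ and difference gradients.

Let $q(s)$ be the polynomial of degree at most $r$ that interpolates these values at $s=h\alpha$.

**Step 2 (Step calculation).** Let $s$ minimize $q(s)+\epsilon\|s\|^{r+1}$, and replace $u$ by $u+s$.

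**Step 3 (Criticality test).** If $(r+2)\|s\|^r\le1/2$, approximate $x(u)$ as in Step 1, evaluate $F$ at the resulting point, and stop. Otherwise go to Step 1.

All stored numbers and sample points are rounded to precision $B$.

**Theorem 2.2.** *Let $m,K,1/\epsilon\le n^{\kappa_0}$ and $d\le n$, and let $B=\lceil C\log n\rceil$ with $C$ sufficiently large. Under Assumption 2.1:*

*(a) Variant F succeeds within $N+O(d^rK)$ evaluations, using $O((mN+d^r)\log n)$ bits.*

*(b) Variant L succeeds within $O(nd^rK\log n)$ evaluations, using $O((n+d^r)\log n)$ bits and only the values of $\Phi$.*

*Proof.* Call an error negligible if it can be made smaller than any prescribed power of $1/n$ by adjusting the difference intervals and the constants. Suppose for now that $\|u\|=O(K)$.

By Newton's forward difference formula, interpolation of fixed degree on the lattices above amplifies errors by at most a polynomial factor. Together with (I) and (III), the same formula bounds the coefficients of $P-P(0)$, and the derivatives of $\psi$ up to order $r+1$, by $n^{O(1)}$. In Variant F, the function $\Phi(\cdot,u')$ is therefore known on $\Omega$ with negligible error. In Variant L, the exact projected gradient map contracts by the factor $3/4$, and each approximate step costs $n+1$ evaluations. By (II), both variants obtain $\psi(u')$ and $x(u')$ with negligible error.

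It follows that the coefficients of $q$ differ negligibly from the Taylor coefficients of $\psi$. For any prescribed constant $\zeta>0$ we can thus arrange that

$$|\psi(u+s)-q(s)|\le\tfrac12\epsilon\|s\|^{r+1}+\zeta\epsilon(1+\|s\|^{r+1}),$$

$$\|\nabla\psi(u+s)-\nabla q(s)\|\le\epsilon\|s\|^r+\zeta\epsilon(1+\|s\|^r).$$

The step satisfies $\|\nabla q(s)\|=(r+1)\epsilon\|s\|^r$. If the test in Step 3 is passed, then $\|\nabla\psi(u+s)\|\le3\epsilon/4$ for small $\zeta$. Since $\nabla^2_{xu}\Phi=P'^\top g'$ is polynomially bounded, the final sample point satisfies $\|\nabla\Phi\|\le\epsilon$.

If the test fails, then $\|s\|\ge c$. The inequality $q(s)+\epsilon\|s\|^{r+1}\le q(0)$ then shows that $\psi$ decreases by at least $\epsilon\|s\|^{r+1}/4$, rounding included. By (III) there are $O(K)$ such steps, and their total length is $O(K)$. This justifies, by induction, the supposition on $\|u\|$. Each iteration uses $O(d^r)$ values of $\psi$, and the bounds follow. □

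## 3. Norms That Limited Storage Cannot Resolve

Let $\nu\ge4p$, let $M\ge256$ be a multiple of 4, and put

$$R=\nu^{p-1},\qquad \theta_0=(MR)^2 .$$

Let $A=[A_1,\dots,A_R]$ consist of $R$ blocks of size $M\times\nu$ with independent standard normal entries. Put $\mathcal W=(\{0,1\}^\nu)^{p-1}$. For $w=(w^1,\dots,w^{p-1})\in\mathcal W$, we also write $w$ for the tensor $w^1\otimes\dots\otimes w^{p-1}\in\mathbb Z^R$, and set $A(w)=\sum_iw_iA_i$. When $p=1$, the set $\mathcal W$ has one element and $A(w)=A$.

Choose $w\in\mathcal W$ and $b\in\{0,1\}^M$ uniformly, independently of each other and of $A$. The quantity of interest is

$$Y=\|A(w)^\top b\|^2 .$$

**Definition 3.1.** *An $(S,t,a)$-strategy is given $w$, $b$ and a string $z(A)\in\{0,1\}^S$. It makes $t$ adaptive queries from a fixed set of at most $2^a$ labels. Each label has a fixed vector $q\in\mathbb R^{R\nu}$ attached to it. The reply consists of the exact vector $Aq$ and a message of $a$ bits determined by $A$ and the label. Finally the strategy outputs a number $f\in[0,1]$. All these functions are arbitrary and measurable.*

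Only the information $z(A)$ prepared in advance is limited to $S$ bits. While it runs, the strategy has unlimited memory.

We shall use the fact that a subspace of dimension $j$ contains at most $2^j$ vectors with entries in $\{0,1\}$, since its vectors are determined by some $j$ coordinates.

**Lemma 3.2.** *A subset of $(\{0,1\}^\nu)^j$ of density at least $2^{j-\nu/2}$ contains $\lceil\nu/2\rceil^j$ elements whose tensors are linearly independent.*

*Proof.* The case $j=0$ is trivial. For $j\ge1$, consider the first factors whose fibers have density at least $2^{j-1-\nu/2}$. They form a fraction at least $2^{j-1-\nu/2}$ of $\{0,1\}^\nu$, so there are at least $2^{\nu/2}$ of them. Choose $\lceil\nu/2\rceil$ linearly independent ones, and apply induction in each of their fibers. □

The next lemma says that no strategy correlates with a rapidly oscillating function of $Y$.

**Lemma 3.3.** *Suppose that*

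$$t\le\frac{\nu}{16},\qquad 2ta+2\nu\log\theta_0\le\frac M2,\qquad S\le2^{-p-3}M\nu^p\log\theta_0 . \tag{3.1}$$

*Then the output of every $(S,t,a)$-strategy satisfies*

$$\big|\mathbb E\,[f e^{\mathrm i\theta Y}]\big|\le4\cdot2^{-\nu/4}\qquad\text{for all real }\theta\text{ with }|\theta|\ge\theta_0 .$$

*Proof.* Fix $\theta$, and put $\delta=2^{-\nu/4}$ and $J=\lceil\nu/2\rceil^{p-1}$.

A *record* $\tau$ is a sequence of $t$ labels and $t$ messages. There are at most $2^{2ta}$ records. Given $z,w,\tau$ and $A$, run the strategy with the true vectors $Aq$ and with the messages listed in $\tau$. Let $\mathcal B$ be the set of those $b$ for which it asks the labels listed in $\tau$, and let $f(b)$ be its output. Both $\mathcal B$ and the restriction of $f$ to $\mathcal B$ depend on $A$ only through the $t$ vectors $Aq$ belonging to $\tau$. Define

$$\Gamma(z,w,\tau,A)=\frac1{|\mathcal B|}\sum_{b\in\mathcal B}f(b)\,e^{\mathrm i\theta\|A(w)^\top b\|^2}$$

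if $|\mathcal B|\ge\delta2^{M-2ta}$, and $\Gamma=0$ otherwise.

Say that $A$ *exposes* $w$ if $|\Gamma(z(A),w,\tau,A)|>\delta$ for some $\tau$. For fixed $A$ and $w$, the records whose messages are the true ones partition $\{0,1\}^M$. The sets $\mathcal B$ below the size threshold have total density at most $\delta$. Hence $|\mathbb E_b[fe^{\mathrm i\theta Y}]|\le2\delta$ whenever $w$ is not exposed. It therefore suffices to prove that

$$\Pr(A\text{ exposes more than a fraction }\delta\text{ of }\mathcal W)\le\delta. \tag{3.2}$$

By Lemma 3.2 and $\nu\ge4p$, such an $A$ exposes $J$ elements with linearly independent tensors. Fix a string $z$, elements $w_1,\dots,w_J$ with linearly independent tensors, and records $\tau_1,\dots,\tau_J$. Write $\Gamma_j=\Gamma(z,w_j,\tau_j,A)$. We claim that

$$\mathbb E_A\prod_{j=1}^J|\Gamma_j|^{M/2}\le2^{JM/2}\,\theta_0^{-JM\nu/8}. \tag{3.3}$$

Condition on the at most $tJ$ vectors $Aq$ belonging to these records. This fixes the sets $\mathcal B_j$ and the outputs on them. We may assume that all these sets meet the size threshold, as otherwise the product vanishes. Conditionally, $A$ is a fixed matrix plus a standard Gaussian element of a subspace $W\subset\mathbb R^{MR\nu}$ of codimension at most $MtJ$.

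Expand each $|\Gamma_j|^{M/2}=(\Gamma_j\overline{\Gamma_j})^{M/4}$. The product becomes an average over independent uniform vectors $b_{jl}\in\mathcal B_j$, $1\le l\le M/2$. Each term is a fixed number in $[0,1]$ times the exponential of $\mathrm i\theta$ times a quadratic form in the entries of $A$. The matrix of this form is $Q\otimes I_\nu$, where

$$Q=\sum_{j,l}(-1)^l\,(w_j\otimes b_{jl})(w_j\otimes b_{jl})^\top .$$

The matrix $Q$ has integer entries, and $\|Q\|\le(JM/2)RM\le\theta_0/2$.

For a standard normal $\xi$ and real $\alpha,\beta$, we have $|\mathbb E\,e^{\mathrm i(\alpha\xi^2+\beta\xi)}|\le(1+4\alpha^2)^{-1/4}$. Diagonalize the form on $W$ and use $2|\theta|\ge\theta_0$. The conditional expectation of each term then has modulus at most $|\det Z_W|^{-1/2}$, where

$$Z=I-\mathrm i\theta_0\,Q\otimes I_\nu$$

and $Z_W$ is its compression to $W$.

The product of the nonzero eigenvalues of $Q$ is, up to sign, a coefficient of its characteristic polynomial. It is thus a nonzero integer, and

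$$|\det Z|\ge\theta_0^{\,\nu\operatorname{rank}Q}.$$

The Hermitian part of $Z^{-1}$ is $(I+\theta_0^2Q^2\otimes I_\nu)^{-1}\succeq\theta_0^{-4}I$. So every compression of $Z^{-1}$ has all its singular values at least $\theta_0^{-4}$. Jacobi's identity $\det Z_W=\det Z\cdot\det\big((Z^{-1})_{W^\perp}\big)$ now gives

$$|\det Z_W|^{-1/2}\le\theta_0^{\,-\frac\nu2\operatorname{rank}Q+2MtJ}. \tag{3.4}$$

Let $\ell$ be the number of pairs $(j,l)$ for which $b_{jl}$ lies in the span of $b_{j1},\dots,b_{j,l-1}$. Since the $w_j$ are linearly independent, the vectors $w_j\otimes b_{jl}$ span a space of dimension $JM/2-\ell$. Sylvester's rank inequality yields $\operatorname{rank}Q\ge JM/2-2\ell$.

Given all earlier vectors, a pair is counted in $\ell$ with probability at most

$$\frac{2^{M/2}}{\delta2^{M-2ta}}\le\theta_0^{-\nu},$$

by (3.1). Hence $\mathbb E\,\theta_0^{\nu\ell}\le2^{JM/2}$. Averaging (3.4) and using $t\le\nu/16$ proves (3.3).

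By Markov's inequality, all the $|\Gamma_j|$ exceed $\delta$ with probability at most $(2/\delta)^{JM/2}\theta_0^{-JM\nu/8}$. There are at most $2^{S+J((p-1)\nu+2ta)}$ choices of $z$, the $w_j$ and the $\tau_j$. Our hypotheses imply that

$$(p-1)\nu+2ta+\tfrac M2\big(1+\tfrac\nu4\big)\le\tfrac12M\nu,\qquad S\le\tfrac1{16}JM\nu\log\theta_0,\qquad\log\theta_0\ge16 .$$

The probability in (3.2) is therefore at most $2^{-JM\nu/2}\le\delta$. □

We deduce that a strategy which is told the value of $Y$ cannot detect a small shift in that value. For $\Delta>0$, let

$$[y]=\Delta\lfloor y/\Delta+U\rfloor$$

denote random rounding, where $U$ is uniform on $[0,1)$ and independent of everything else.

**Lemma 3.4.** *Suppose that (3.1) holds. For each $y\in\Delta\mathbb Z$, let $f_y$ be the output of an $(S,t,a)$-strategy, and suppose that all but $N_0$ of these outputs vanish identically. Then, for every $\eta>0$,*

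$$\big|\mathbb E f_{[Y-\eta]}-\mathbb E f_{[Y]}\big|\le C\eta\theta_0+8N_02^{-\nu/4}.$$

*Proof.* Let $\Lambda(s)=\max\{0,1-|s|/\Delta\}$. For any shift $\eta'$,

$$\mathbb Ef_{[Y-\eta']}=\sum_{y}\mathbb E\,[f_y\,\Lambda(Y-\eta'-y)].$$

Fix a Schwartz function $\omega_1$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put $\omega(s)=\theta_0\omega_1(\theta_0s)$, and split $\Lambda$ into $\Lambda*\omega$ and $\Lambda-\Lambda*\omega$.

The translates of $\Lambda$ by $\Delta\mathbb Z$ sum to 1. So the contributions of $\Lambda*\omega$ for $\eta'=0$ and $\eta'=\eta$ differ by at most

$$\|\omega(\cdot-\eta)-\omega\|_{L^1}\le C\eta\theta_0 .$$

The Fourier transform of $\Lambda-\Lambda*\omega$ vanishes on $[-\theta_0,\theta_0]$. It is dominated by $\widehat\Lambda\ge0$, whose integral is $2\pi\Lambda(0)=2\pi$. By Fourier inversion and Lemma 3.3, this part contributes at most $4\cdot2^{-\nu/4}$ for each of the $N_0$ values of $y$ and each of the two shifts. □

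## 4. The Hard Problems

### 4.1. A random valley

Let $D\ge1$ and $k\ge2$ be integers. Put $y_0=0\in\mathbb R^D$. For $1\le j\le k$, obtain $y_j$ from $y_{j-1}$ by replacing coordinate $j\bmod D$ with an independent uniform element of $\{0,2\}$.

Fix a smooth function $\sigma$ that equals 0 on $(-\infty,\frac13]$ and 1 on $[\frac23,\infty)$, with $0\le\sigma'\le4$. Define

$$\gamma(s)=\sum_{j=1}^k\sigma(s-j)(y_j-y_{j-1}).$$

Then $\|\gamma\|\le2\sqrt D$ and $\|\gamma'\|\le8$. Let

$$\chi(z)=\exp\Big(1-\frac1{1-4\|z\|^2}\Big)\quad\text{if }\|z\|<\tfrac12,\qquad\chi(z)=0\quad\text{otherwise}.$$

Choose a smooth function $\alpha$ with $1\le\alpha\le4k+20$, $0\le\alpha'\le4$, and $\alpha'=4$ on $[-1,k+1]$. Its derivatives of each positive order can be bounded independently of $k$. With $\mu=1/(500\sqrt D)$, put

$$\varphi_0(s,y)=\sqrt{1+s^2}+\mu\|y\|^2,\qquad \varphi(s,y)=\varphi_0(s,y)-\alpha(s)\chi(y-\gamma(s)).$$

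The *end* of the valley is the set where $s>k+1$ and $\|y-y_k\|<\frac12$.

**Lemma 4.1.** *There is a constant $C_0$, depending only on $r$, such that $\|\nabla^{r+1}\varphi\|\le C_0k$ and $\varphi(0)-\inf\varphi\le C_0k$. Outside the end of the valley, $\|\nabla\varphi\|\ge\mu/2$.*

*Proof.* The first two bounds are immediate, since the derivatives of the radial function $\chi$ are bounded independently of $D$.

Write $z=y-\gamma(s)$ and $\chi=\chi(z)$. The derivatives of $\varphi$ along $(1,\gamma')$ and $(0,z)$ are

$$D_1=\frac s{\sqrt{1+s^2}}+2\mu\,y^\top\gamma'-\alpha'\chi,\qquad D_2=2\mu\,y^\top z-\alpha\,z^\top\nabla\chi .$$

Where $\chi>0$ we have $\|y\|\le3\sqrt D$, so $|2\mu y^\top\gamma'|\le0.1$ and $|2\mu y^\top z|\le0.01$. There, convexity of $-\ln\chi$ also gives $-z^\top\nabla\chi\ge\chi\ln(1/\chi)$. The following cases cover all points outside the end.

- If $s\le-1$, then $\gamma'=0$ and $D_1\le-0.7$.
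- If $s\ge1$ and $\chi=0$, then $\partial_s\varphi\ge0.7$.
- If $-1\le s\le k+1$ and $\chi\ge\frac12$, then $D_1\le1+0.1-2$.
- If $|s|\le1$ and $\chi\le\frac12$, then $y=z$, $\|z\|\ge\frac14$ and $D_2\ge2\mu\|z\|^2$.
- If $1\le s\le k+1$ and $0<\chi\le\frac18$, then $D_1\ge0.7-0.1-0.5$.
- If $1\le s\le k+1$ and $\frac18\le\chi\le\frac12$, then $D_2\ge0.25-0.01$.

Since $\|(1,\gamma')\|\le9$, each case gives $\|\nabla\varphi\|\ge\mu/2$. □

We next express $\varphi$ through functions that do not depend on the random path. A *cell* of *index* $j$ is a triple $v=(j,y',y'')$, where $y',y''\in\{0,2\}^D$ agree outside coordinate $j\bmod D$. Its *color* consists of the parity of $j$ and the entries of $y'$ and $y''$ in that coordinate, so there are eight colors. The *path cells* are the $k$ cells $(j,y_{j-1},y_j)$. Set $e_v=1$ for these and $e_v=0$ for all others.

Choose smooth functions $\pi_j(s)$ with $\sum_j\pi_j^2=1$ and with $\pi_j$ supported in $[j-\frac14,j+\frac54]$, except that the supports of $\pi_1$ and $\pi_k$ extend to $-\infty$ and $+\infty$, respectively. Put $\gamma_v(s)=y'+\sigma(s-j)(y''-y')$ and

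$$\beta_v(s,y)=\pi_j(s)\sqrt{\alpha(s)\chi(y-\gamma_v(s))}.$$

These functions are smooth, and

$$\varphi=\varphi_0-\sum_ve_v\beta_v^2 . \tag{4.1}$$

Let $\zeta_v$ be a product of two smooth cutoffs with values in $[0,1]$. The first equals 1 on the support of $\pi_j$ and vanishes at distance $\frac15$ or more from it. The second is a radial function of $y-\gamma_v(s)$ that equals 1 up to radius $\frac12$ and vanishes from radius $\frac34$. All cutoffs, and the $\pi_j$, are chosen with derivative bounds independent of $k$ and $D$.

Then $\zeta_v=1$ on the support of $\beta_v$. Moreover, distinct cells of one color have disjointly supported functions $\zeta_v$: either their indices differ by at least 2, or their curves $\gamma_v$ stay at distance at least 2. We say that a point *touches* $v$ if $\zeta_v>0$ there. A point touches at most one cell of each color.

### 4.2. The residuals

From now on we assume, with $C$ sufficiently large, that

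$$n\ge C,\quad n\le K\le n^{\kappa_0},\quad C\log n\le d\le n,\quad B\ge\log n,\quad CnB\le m\le n^{\kappa_0},\quad\epsilon\le n^{-C}. \tag{4.2}$$

Set

$$\nu=\Big\lfloor\frac n{8p}\Big\rfloor,\quad M=4\Big\lfloor\frac m{64}\Big\rfloor,\quad D=\lceil\log(n^2K)\rceil,\quad\rho=K^{1/(r+1)},\quad k=\Big\lfloor\frac{\mu\rho^r}{8(C_0+2)}\Big\rfloor,$$

$$\eta=\frac1{nk^2\theta_0},\qquad\Delta=\frac\eta{nk},\qquad\lambda^2=\frac{16\rho\epsilon}{\mu\eta}.$$

Note that $k/D\to\infty$ as $n\to\infty$. Let $\hat u=(s,y)$ consist of the first $D+1$ coordinates of $u/\rho$. The functions of Section 4.1 will always be evaluated at $\hat u$.

For each color $\mathsf c$, draw a matrix $A^{\mathsf c}$ as in Section 3. For each cell $v$, draw uniform elements $w_v\in\mathcal W$ and $b_v\in\{0,1\}^M$, and a rounding variable. All these choices are independent of each other and of the path. If $v$ has color $\mathsf c$, put

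$$Y_v=\|A^{\mathsf c}(w_v)^\top b_v\|^2,\qquad\widehat Y_v=[Y_v-\eta e_v].$$

Let $\mathcal G$ be the event that all entries of the eight matrices have magnitude at most $n$. Its probability tends to 1, and on $\mathcal G$ all the $Y_v$ are at most $n^{O(1)}$.

Among the coordinates of $x$, select disjoint blocks $\xi_{\mathsf c}^1,\dots,\xi_{\mathsf c}^p\in\mathbb R^\nu$ for each color. Define $H(x),b(\hat u)\in\mathbb R^{8M}$ by their blocks

$$H_{\mathsf c}(x)=n^{p-1}A^{\mathsf c}(\xi_{\mathsf c}^1\otimes\dots\otimes\xi_{\mathsf c}^{p-1})\,\xi_{\mathsf c}^p,\qquad b_{\mathsf c}=\sum_{v\text{ of color }\mathsf c}\beta_vb_v .$$

Let $\bar x(\hat u)\in\mathbb R^n$ equal $n^{-1}\sum_{v\text{ of color }\mathsf c}\zeta_vw_v^i$ in the block $\xi_{\mathsf c}^i$ for $i<p$, and zero in all other coordinates. The residual map is

$$F(x,u)=\big(x-\bar x,\ \ \lambda H(x)+b,\ \ h\big), \tag{4.3}$$

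padded with zeros to length $m$, where

$$h=\Big(2+m(4k+20)-\|b\|^2+\lambda^2\Big(\eta\varphi_0+\sum_v\widehat Y_v\beta_v^2\Big)\Big)^{1/2}.$$

The path enters $F$ only through the small shifts in the numbers $\widehat Y_v$. The next lemma shows that minimizing over $x$ subtracts the $Y_v$ and leaves the valley.

**Lemma 4.2.** *On $\mathcal G$, the map (4.3) satisfies Assumption 2.1. Every point of $\Omega\times\mathbb R^d$ with $\|\nabla\Phi\|\le\epsilon$ touches the path cell of index $k$.*

*Proof.* The exponents in the bounds $n^{O(1)}$ below do not depend on $\epsilon$. By (4.2), we may therefore take $\lambda$ smaller than any required power of $1/n$.

Since $\|b\|^2\le m(4k+20)$, we have $h\ge1$. So $F$ is smooth, has the form (1.2), and satisfies (I).

Consider

$$V(\lambda,\hat u)=\min_{x\in\Omega}\Big\{\tfrac12\|x-\bar x\|^2+\lambda H(x)^\top b+\tfrac12\lambda^2\|H(x)\|^2\Big\},$$

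with $\lambda$ temporarily regarded as a variable. The functions $H$ on $\Omega$, and $\bar x$ and $b$ everywhere, are bounded by $n^{O(1)}$ together with their derivatives up to order $r+5$. Hence there is $\lambda_0\ge n^{-O(1)}$ such that, for $|\lambda|\le\lambda_0$, the Hessian in $x$ lies between $\frac12I$ and $2I$, and the minimizer is within distance $\frac12$ of $\bar x$. This proves (II). Differentiating the optimality condition shows that the derivatives of $V$ in $(\lambda,\hat u)$ up to order $r+4$ are bounded by $n^{O(1)}$.

The blocks $\xi_{\mathsf c}^p$ of $\bar x$ vanish, so $H(\bar x)=0$. At $\lambda=0$, the minimizer is $\bar x$ and its derivative in $\lambda$ is $-H'(\bar x)^\top b$. Therefore, at $\lambda=0$,

$$V=\partial_\lambda V=0,\qquad\partial_\lambda^2V=-\|H'(\bar x)^\top b\|^2=-\sum_vY_v\beta_v^2 .$$

The last equality uses the disjointness of supports within a color, and $\zeta_v=1$ wherever $\beta_v\ne0$.

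Now $\psi=V+\frac12\|b\|^2+\frac12h^2$. Taylor's theorem in $\lambda$ and (4.1) give

$$\psi(u)=\text{const}+\frac{\lambda^2\eta}2\,(\varphi+E)(\hat u)=\text{const}+\frac{8\rho\epsilon}\mu\,(\varphi+E)(\hat u).$$

Because $|\widehat Y_v-Y_v+\eta e_v|\le\Delta$, the function $E$ and its derivatives up to order $r+1$ are bounded by

$$Ck\Delta/\eta+\lambda n^{O(1)}/\eta\le\mu/4 .$$

By Lemma 4.1 and the choice of $k$,

$$\|\nabla^{r+1}\psi\|\le\frac{8(C_0+2)k\epsilon}{\mu\rho^r}\le\epsilon,\qquad\psi(0)-\inf\psi\le\frac{8(C_0+2)k\rho\epsilon}\mu\le K\epsilon .$$

This is (III). Lemma 4.1 also gives $\|\nabla\psi\|\ge2\epsilon$ outside the end of the valley.

Finally, $\|\nabla^2_{xu}\Phi\|\le Cn^{-1/2}+\lambda n^{O(1)}\le\frac14$. If $\|\nabla\Phi(x,u)\|\le\epsilon$, then $\|x-x(u)\|\le2\epsilon$ by (II), and so $\|\nabla\psi(u)\|\le\frac32\epsilon$. Thus $\hat u$ lies in the end of the valley, where it touches the last path cell. □

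## 5. The Lower Bound

Fix an algorithm with precision $B$ and storage $S\le cmn^p\log n$, and fix its random seed. There are at most $2^a$ admissible sample points, where $a=8nB$. Divide the evaluations into *rounds* of length

$$t=\Big\lfloor c\min\Big\{n,\frac m{nB}\Big\}\Big\rfloor .$$

We have $\log\theta_0=\Theta(\log n)$. So we can choose $c$ small, and then $C$ in (4.2) large, so that $t\ge1$ and (3.1) holds with $S+1$ in place of $S$.

For $i\ge1$, let $\mathcal E_i$ be the event that all of the following hold:

- $\mathcal G$ occurs;
- no sample point before round $i$ touches a path cell of index greater than $(i-1)D$;
- some sample point in round $i$ touches a path cell of index greater than $iD$.

**Lemma 5.1.** *For every $i\ge1$, we have $\Pr(\mathcal E_i)\le C/(nk)$.*

*Proof.* We change $e_v$ from 1 to 0, one cell at a time, for the path cells of index greater than $(i-1)D$. Formula (4.3) still defines a residual map on $\mathcal G$ after each change. The event $\mathcal E_i$ continues to refer to the original path.

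Consider the change at a cell $v$, and let $A$ be the matrix of its color. Condition on the path, on the other seven matrices, and on the vectors and rounding variables of all other cells. The remaining randomness consists of $A,w_v,b_v$ and the rounding variable of $v$, exactly as in Section 3.

Define $z(A)$ by running the first $i-1$ rounds. If $\mathcal G$ fails, or if a proposed sample point touches a path cell of index greater than $(i-1)D$, stop and let $z(A)$ be a rejection symbol. Otherwise let $z(A)$ be the state at the start of round $i$. This run never evaluates $F$ at a point touching $v$. So $z(A)$ is a function of $A$ alone, is the same for both values of $e_v$, and has at most $S+1$ bits.

On $\mathcal G$, each rounded number $\widehat Y_{v'}$ lies in a fixed set of $N_0=n^{O(1)}$ values. For each value $y$ in that set, define a strategy with output $f_y$ as follows. On the rejection symbol it outputs 0. Otherwise it simulates round $i$ with $\widehat Y_v=y$. It outputs 1 if that round touches a path cell of index greater than $iD$, and 0 if not. For all other $y$, set $f_y=0$.

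Each simulated evaluation needs one query, whose label is the sample point. The attached vector is $n^{p-1}\xi_{\mathsf c}^1\otimes\dots\otimes\xi_{\mathsf c}^p$, where $\mathsf c$ is the color of $v$, so the reply gives $H_{\mathsf c}(x)$. If $\mathcal G$ holds and the point touches a cell $v'\ne v$ of that color, the message encodes $\widehat Y_{v'}$. This takes $O(\log n)\le a$ bits and is determined by $A$ and the label. Otherwise the message is zero. Everything else in (4.3) is determined by $w_v,b_v,y$ and the data on which we have conditioned.

Thus each $f_y$ is the output of an $(S+1,t,a)$-strategy, and the indicator of $\mathcal E_i$ equals $f_{[Y_v-\eta e_v]}$. By Lemma 3.4, changing $e_v$ alters $\Pr(\mathcal E_i)$ by at most

$$C\eta\theta_0+n^{O(1)}2^{-\nu/4}\le\frac C{nk^2}.$$

There are at most $k$ changes, so their total effect is at most $C/(nk)$.

After all the changes, the residual map depends on the path only through those $y_j$ with $j\le(i-1)D$. For $j>iD$, every coordinate of $y_j$ has been redrawn since step $(i-1)D$. So $y_j$ is uniform on $\{0,2\}^D$ and independent of the whole run. Round $i$ touches at most $8t$ cells, and each touched cell of index greater than $iD$ is a path cell with conditional probability at most $2^{-D}$. The probability of $\mathcal E_i$ is then at most $8t2^{-D}\le8/(nk)$. □

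We can now prove the main result.

**Theorem 5.2.** *Fix $p,r\ge1$ and $\kappa_0$. There are constants $c,C>0$ such that the following holds whenever (4.2) does. Suppose that a randomized algorithm with precision $B$ and storage*

$$S\le c\,mn^p\log n$$

*succeeds within $T$ evaluations, with probability at least $1/2$, on every problem satisfying Assumption 2.1. Then*

$$T\ge c\,\min\Big\{n,\frac m{nB}\Big\}\,\frac{K^{r/(r+1)}}{(\log n)^{3/2}} .$$

*Proof.* Let $I=\lceil k/D\rceil-1$, so that $ID<k$, and suppose that $T\le It$. Run the algorithm on the random problem (4.3). By Lemma 4.2, the probability that $\mathcal G$ occurs and the algorithm succeeds is at least $\frac12\Pr(\mathcal G)\ge\frac13$.

In that case the algorithm touches the path cell of index $k$. So there is a first round $i\le I$ in which it touches a path cell of index greater than $iD$, and $\mathcal E_i$ occurs for this $i$. By Lemma 5.1, averaged over the seed, this has probability at most $C/n$. For large $n$ we have a contradiction.

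Hence $T>It\ge ctk/D$. The result follows because $k\ge cK^{r/(r+1)}/\sqrt D$ and $D=O(\log n)$. □

Combining the upper and lower bounds locates the threshold. We write $\tilde O$ and $\tilde\Omega$ for bounds up to powers of $\log n$.

**Corollary 5.3.** *Fix $r\ge p\ge1$ and $\kappa_0\ge\max\{p,3\}$. Let $n$ be large, and let*

$$n^2\log n\le m\le n^{\kappa_0},\qquad K=n^p,\qquad d=\lceil C_1\log n\rceil,\qquad\epsilon=n^{-C_1},\qquad B=\lceil C_2\log n\rceil,$$

*where $C_1$, and then $C_2$, are sufficiently large constants. Let $T(S)$ be the least number of evaluations within which some algorithm with storage $S$ and precision $B$ succeeds, with probability at least $1/2$, on every problem satisfying Assumption 2.1. Then*

$$T(S)=\tilde O(n^p)\qquad\text{if }\ S\ge Cmn^p\log n,$$

$$\tilde\Omega\big(n^{p+1-p/(r+1)}\big)\le T(S)\le\tilde O(n^{p+1})\qquad\text{if }\ Cn\log n\le S\le cmn^p\log n .$$

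*Proof.* Here $m/(nB)\ge cn$, so Theorem 5.2 gives the lower bound. The upper bounds follow from Theorem 2.2, applied with the exponent $\max\{\kappa_0,C_1\}$. □

For $p=1$, a Lipschitz gradient ($r=1$) already separates $\tilde O(n)$ evaluations from $\tilde\Omega(n^{3/2})$, and the latter exponent tends to 2 as $r$ grows. For $p=2$, quadratic models of all the residuals permit $\tilde O(n^2)$ evaluations. Every method with $o(mn^2)$ words needs $\tilde\Omega(n^{3-2/(r+1)})$. This includes methods that keep a full Jacobian and a full Hessian of $\Phi$, and even methods that keep $o(n)$ past Jacobians.

## 6. Conclusion

On the overdetermined problems of Corollary 5.3, the storage needed to exploit the least-squares structure fully is, within a constant factor, that of one model for each residual. Below this threshold, sketches, subspaces, low-rank models and all other encodings can save at most a factor $\tilde O(K^{1/(r+1)})$ in the worst case over a method that ignores the individual residuals.

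Three questions remain open. The first is whether the factor $K^{1/(r+1)}$ between the two limited-storage bounds can be removed; it arises from the width of the valley in Section 4.1. The second concerns nearly square systems, because our bound on the cost of a round weakens when $m$ is below $n^2\log n$. The third concerns zero residual problems, since the masking in Section 4.2 relies on a nonzero residual.
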